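# Many Arms Replace Context Diversity: Greedy Algorithms in Contextual Bandits with Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm in a Bayesian linear contextual bandit with $k$ arms and horizon $T$. Existing regret guarantees for greedy contextual algorithms rest on diversity of the contexts. Bayati, Hamidi, Johari and Khosravi observed in simulations that a large number of arms is a second source of free exploration in this model, and left its analysis open. We prove that this source suffices by itself. For parameters in the unit ball, Gaussian noise, and contexts chosen by an adaptive adversary, greedy least squares over the ball has Bayesian regret $\tilde O(k+Tk^{-\alpha})$, where $\alpha>0$ does not depend on $k$ or $T$. Subsampling then gives regret $\tilde O(T^{1/(1+\alpha)})$ with no exploration. Underlying this bound is a stronger fact: with high probability, the greedy choice is nearly optimistic in every round. We also prove sublinear regret, at a slower rate, for unconstrained least squares.

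**Key words:** greedy algorithms, free exploration, contextual bandit, many-armed bandit

## 1. Introduction

In a linear contextual bandit, a decision-maker observes a context, selects one of $k$ arms, and receives a noisy reward whose mean is linear in the context. The simplest policy fits each arm by least squares and selects the largest prediction. This policy, Greedy, never explores on purpose, and it can settle on a poor arm forever.

Two mechanisms are known to prevent such failures. One is diversity of the contexts. The other, found by Bayati et al. (2020), is the presence of many arms. Their theorems concern bandits without contexts. Their experiments suggest that the effect persists with contexts, and their paper ends by asking for a theory of this case and of the relative roles of the two mechanisms.

We show that **many arms make context diversity unnecessary**. The contexts may be constant, may lie in a subspace, or may be chosen by an adversary who watches the algorithm. In all these cases, Theorem 3.3 gives
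$$\mathrm{BR}_{T,k}(\text{Greedy})=\tilde O\big(k+Tk^{-\alpha}\big).$$
This has the same form as the bounds known without contexts, and a term that is polynomial in $1/k$ is unavoidable (Proposition 3.1).

Without contexts, one finds a good arm whose sample mean never falls much below its true mean. That event depends only on the arm's own noise. With contexts, each observation changes the arm's predictions in other directions, and the observations it receives depend on the adversary and on every other arm. We therefore do not ask any particular arm to remain optimistic for any particular context.

Our argument instead shows that the estimates repel one another. An arm is pulled only when its prediction beats those of its rivals. A favorable reward thus increases its likelihood ratio against all rival estimates at once. Using a ruin bound for martingales in cones, we show that a newly tried arm has a polynomially small chance of keeping a position of its own near the boundary of the parameter set. Few such positions exist. Hence few interior arms are ever tried, and the untried ones keep the largest prediction high in every direction.

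The exponent $\alpha$ produced by the proof is very small, and we do not claim rate optimality. The polynomial rate is for least squares constrained to the parameter set. For the unconstrained estimator, §5 gives sublinear regret with a logarithmic rate.

### 1.1. Related Work

The closest work is Bayati et al. (2020). Without contexts and with a uniform prior, they bound the regret of Greedy by $\tilde O(k+T/k)$ for Bernoulli rewards and by $\tilde O(k+T/\sqrt k)$ for Gaussian rewards. We take from them the use of subsampling, the comparison with the largest possible mean reward, and the link with ruin probabilities. Jedor et al. (2021) give frequentist versions, and Overman and Bayati (2026) treat a softmax policy. Neither analyzes contexts. Bandits with infinitely many arms go back to Berry et al. (1997).

Greedy contextual algorithms are analyzed under diversity or smoothing assumptions by Bastani et al. (2021), Kannan et al. (2018), Raghavan et al. (2020), Sivakumar et al. (2020), and Kim and Oh (2024). Slivkins et al. (2025) characterize success and failure for fixed finite reward structures. As in that paper and in Sivakumar et al., our Greedy fits least squares over a known parameter set. We know of no earlier sublinear bound for Greedy in our model without a diversity assumption.

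Keeping some estimates optimistic under an adaptive design is also central to ensemble sampling (Janz et al. 2024). There, several models share the same data and one is selected at random. Among our tools, identity (2) is the follow-the-leader decomposition (Cesa-Bianchi and Lugosi 2006), and the symmetric regions in Lemmas 4.1 and C.4 are due to Macbeath (1952). In §5 a large initial estimate acts like the reward bias of Kumar and Becker (1982) and Zhang (2022).

## 2. Problem Setting and Notation

Let $K$ be the closed unit ball of $\mathbb R^d$. Write $|h|$ for the Euclidean norm, $\|h\|_M^2=h^\top Mh$, and $\bar x=x/|x|$.

**Time.** There are $T\ge3$ rounds.

**Arms.** There are $k\ge 3$ arms. Arm $i$ has an unknown parameter $\theta_i\in K$ and an observed initial guess $g_i\in\mathbb R^d$.

**Assumption 2.1.** The pairs $(\theta_i,g_i)$ are i.i.d., with a joint density that lies in $[1/\kappa,\kappa]$ on $K\times K$. The density of $\theta_i$ is at most $\kappa$, and $\mathbb E[|g_i|^2\mid\theta_i]\le\kappa$.

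For example, let $\theta_i$ be uniform on $K$, as in the contextual experiments of Bayati et al. One may take $g_i\sim N(\theta_i,I)$, which is one pilot observation per coordinate and corresponds to pulling each arm once. One may also draw $g_i$ uniformly from $K$, independently of $\theta_i$, so that no pilot data are needed.

**Contexts.** The history consists of the initial guesses, the past contexts, actions and rewards, and an independent random seed.

**Assumption 2.2.** The context $x_t$ is a function of the history before round $t$, and $\nu\le|x_t|\le1$ for a constant $\nu>0$.

The lower bound on the norm holds whenever the contexts include an intercept.

**Rewards.** Pulling arm $I_t$ yields $y_t=x_t^\top\theta_{I_t}+\varepsilon_t$, with independent $N(0,1)$ noise.

**Goal.** We wish to bound the Bayesian regret
$$\mathrm{BR}_{T,k}=\mathbb E\sum_{t=1}^T\Big(\max_i x_t^\top\theta_i-x_t^\top\theta_{I_t}\Big).$$

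Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\nu,\kappa$.

## 3. A Greedy Algorithm

Given the data so far, define
$$\ell_i(\theta)=-\tfrac12|\theta-g_i|^2-\tfrac12\sum_{s:\,I_s=i}(y_s-x_s^\top\theta)^2,\qquad p_i=\arg\max_{\theta\in K}\ell_i(\theta).$$

**Algorithm 1 (Greedy).** In round $t$, pull an arm maximizing $x_t^\top p_i$, breaking ties by index. Then update that arm's estimate.

**Algorithm 2 (SS-Greedy).** Select $k'$ arms uniformly at random and run Algorithm 1 on them.

Proofs for this section are in Appendix A.

### 3.1. Lower Bound

For fixed $k$ the regret can be linear, with a slope that decays only polynomially in $k$.

**Proposition 3.1.** Let $\theta_i$ and $g_i$ be independent and uniform on $K$, and let $x_t$ be a fixed unit vector. Then $\mathrm{BR}_{T,k}(\text{Greedy})\ge cTk^{-3}$.

### 3.2. Upper Bound for Arbitrary Contexts

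No arm has mean reward above $|x_t|$. For $\delta\in(0,1)$, let $\tau$ be the first round in which
$$\max_i x_t^\top p_i<(1-3\delta)|x_t|.$$

**Theorem 3.2 (Free optimism).** Under Assumptions 2.1 and 2.2, Greedy satisfies
$$\mathbb P(\tau\le T)\le \frac Ck\Big(\frac{\log T}{\delta}\Big)^{C}.$$

**Theorem 3.3 (Bayesian regret).** Under Assumptions 2.1 and 2.2, there is $\alpha=\alpha(d,\nu,\kappa)>0$ such that
$$\mathrm{BR}_{T,k}(\text{Greedy})\le C\big(Tk^{-\alpha}\log T+k\log^3T\big).$$
If $k\ge k'=\lceil T^{1/(1+\alpha)}\rceil$, then SS-Greedy has Bayesian regret $\tilde O(T^{1/(1+\alpha)})$.

## 4. The Source of Free Exploration

We reach Theorem 3.2 in three steps. In §4.1–4.3 we show that one arm can increase its likelihood ratio against any set of points that it keeps outbidding. In §4.4 we organize these gains into stages. In §4.5 we count stages over all arms. Proofs are in Appendix B.

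### 4.1. Evidence

Until §4.5 we follow one arm with $|g|\le1$ from a stopping time onward. The index $t$ counts its subsequent pulls, and probabilities are conditional on the starting history. Sums without limits run over $1\le s\le t$.

Let $V_t$ be the identity plus the sum of $xx^\top$ over all of the arm's pulls so far. Optimality gives $\nabla\ell_t(p_t)=\mu_tp_t$ with $\mu_t\ge0$, and $|p_t|=1$ if $\mu_t>0$. The *evidence* against $\theta$ is
$$\Phi_t(\theta)=\ell_t(p_t)-\ell_t(\theta)=\mu_t(1-p_t^\top\theta)+\tfrac12\|\theta-p_t\|_{V_t}^2.\tag{1}$$
Put $z_t=y_t-x_t^\top p_{t-1}$, $q_t(\theta)=x_t^\top(p_{t-1}-\theta)$ and $G_t=\Phi_t(p_{t-1})\ge0$. Expanding the square gives
$$\Phi_t(\theta)=\Phi_{t-1}(\theta)+q_t(\theta)z_t+\tfrac12q_t(\theta)^2+G_t.\tag{2}$$
The greedy rule ensures $q_t(o)\ge0$ whenever $o$ is another arm's current estimate.

### 4.2. A Ruin Bound for Cones

The next lemma controls the middle term of (2) for all rivals at once. Its cost does not depend on their number.

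**Lemma 4.1.** Let $\mathcal E$ be an $n$-dimensional space of functions on a finite set, containing a strictly positive function $e$. Consider finitely many predictable $f_t\in\mathcal E$ and scalars $w_t$, with $0\le f_t\le w_te$ and $\sum w_t^2\le W$. If the $\xi_t$ are conditionally $N(0,1)$, then
$$\mathbb P\Big(e+\sum_{s\le t}f_s\xi_s\ge0\text{ for all }t\Big)\ge c_n(1+W)^{-n}.$$

### 4.3. Gaining Evidence

A *frame* consists of a unit vector $u$, a scale $m\ge1$ and a level $\varphi\in(0,1]$. Define
$$r=\sqrt{\varphi/m},\qquad B=r^{-2}I+r^{-4}uu^\top,\qquad D(\theta)=\frac{1-u^\top\theta}{r^2},\qquad P=I-uu^\top.$$
The norm $\|\cdot\|_B$ is adapted to the spherical cap of radius $r$ at $u$. For $\theta\in K$ we have $|\theta-u|^2\le2(1-u^\top\theta)$. Thus
$$D(\theta)\le\|\theta-u\|_B,\qquad 1+\|\theta-u\|_B^2\le(1+D(\theta))^2,\qquad B^{-1}=r^2P+\tfrac{r^4}{1+r^2}uu^\top.\tag{3}$$
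Two frames have equivalent norms if their radii are within a constant factor and their centers are within $O(r)$.

The arm is *$H$-smooth* if $V\preceq H\varphi B$ and $\|\nabla\ell(u)\|_{B^{-1}}\le H\varphi$. In that case
$$\|\nabla\Phi(\theta)\|_{B^{-1}}\le H\varphi\,(1+\|\theta-u\|_B).\tag{4}$$

Given predictable numbers $b_t\ge0$, define vectors in $\mathbb R^{d+2}$ by
$$a_t=\big(x_t^\top(p_{t-1}-u)/\varphi,\ B^{-1/2}x_t/\varphi,\ b_t\big),\qquad \hat\theta=\big(1,\ -B^{1/2}(\theta-u),\ 0\big).$$
Then $q_t(\theta)=\varphi\,a_t^\top\hat\theta$, and $|\hat\theta|\le1+D(\theta)$ on $K$. We call $\sum|a_s|^2$ the *clock* and $\sum(|a_s|^2-b_s^2)$ the *main clock*.

Fix a finite set $O\subset K$. A *$(\Gamma,H,\Lambda)$-block* is a run of pulls that starts in an $H$-smooth state and in which every pull satisfies
$$\sum_{s<t}|a_s|^2<\Lambda,\qquad |a_t|\le\Gamma,\qquad q_t(o)\ge-\Lambda^{-3}\varphi|a_t|\quad(o\in O).$$
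Whether a pull belongs to the block is decided before its reward is seen.

**Lemma 4.2.** For each $\Gamma\ge2$ there is $\gamma=\gamma(d,\Gamma)\in(0,\frac12]$ with the following property. Let $H\ge1$, and let $\Lambda$ be sufficiently large in terms of $d,\Gamma,H$. For any $(\Gamma,H,\Lambda)$-block there are predictable drifts $v_t$ such that, under the law $\mathbb Q$ making $\xi_t=z_t-v_t$ conditionally $N(0,1)$, the following hold throughout the block with probability at least $\Lambda^{-C}$.

- **(a)** $|\sum a_sz_s|\le\Lambda$, $\ \sum(v_s\xi_s+v_s^2/2)\le\Lambda$, and the arm is $4\Lambda$-smooth.
- **(b)** $\Phi_t(o)\ge\Phi_0(o)-2\varphi(1+D(o))/\Lambda$ for all $o\in O$.
- **(c)** $\sum b_sz_s\ge20\big(\sqrt{1+\sum b_s^2}-1\big)-1/\Lambda$.
- **(d)** If the main clock is at least $\sqrt\Lambda$, then $\Phi_t(o)\ge\Phi_0(o)+\gamma\varphi$ for all $o\in O$ with $D(o)\le\Gamma$ and $\varphi/2\le\Phi_0(o)\le\Gamma\varphi$.

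Part (d) is the key step. The adversary can make $q_t(o)$ vanish by choosing contexts on which the arm ties with $o$. The curvature of the ball then forces the terms $G_t$ to supply the gain.

### 4.4. Two Kinds of Stage

The following invariants allow the gain to be repeated. The constant $m_0$ is chosen in Lemma 4.4.

**Definition 4.3.** A *certificate* for the arm is a tuple $(m,\varphi,X,\rho)$ with $m\ge m_0$, $0<\varphi\le1$, $\rho\in[\frac12,1]$ and $\Psi:=\varphi X/m\ge\delta$, such that
$$(2-\rho)m+X\le\mu\le4m,\qquad \max(1,m\varphi^{1/4})\le X\le m,$$
$$\operatorname{tr}V\le m^2,\qquad \operatorname{tr}V-p^\top Vp\le\rho^2m.$$

Here $X$ is a reserve protecting the multiplier $\mu$, the number $\rho$ records accumulated errors, and $\Psi$ measures progress.

A certificate at time $0$ defines the frame $(u=p_0,m,\varphi)$. In this frame the arm is $4$-smooth, because $V\preceq2PVP+2(u^\top Vu)uu^\top\preceq 2\varphi B$. Also, by (1),
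$$\Phi_0(\theta)\ge\varphi D(\theta)\qquad(\theta\in K).\tag{5}$$

We will consider pulls satisfying
$$x_t^\top p_{t-1}\ge(1-3\delta)|x_t|,\qquad q_t(o)\ge-\epsilon_0\|x_t\|_{B^{-1}}\quad(o\in O),\tag{6}$$
where $\epsilon_0$ is a constant small enough for both lemmas below.

**Lemma 4.4 (Growth stage).** There are constants $\Lambda,\varphi_*,m_0$ for which the following holds. Suppose the arm has a certificate with $\varphi<\varphi_*$ and $\rho\le\frac34$, and $\Phi_0\ge\varphi$ on $O$. Put $b_t=u^\top x_t/X$. Follow the pulls while (6) holds, stopping when the clock reaches $\Lambda$. With probability at least $c$:

- **(i)** At all these times, $\mu_t\ge m$, $\|p_t-u\|_B\le C$, and $\|p_t-o\|_B\ge c$ for $o\in O$.
- **(ii)** If the clock reaches $\Lambda$, the arm then has a certificate with
$$m\le m'\le Cm,\qquad \varphi/2\le\varphi'\le2\varphi,\qquad \rho'=\rho+2\varphi^{1/4},\qquad \Psi'\ge(1+c)\Psi.$$
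Its evidence is then at least $\varphi'$ at every point within $B$-distance $\epsilon_0$ of $O$.

The constant $\varphi_*$ can be decreased without changing $c$ or $C$.

**Lemma 4.5 (Final stage).** Suppose the arm has a certificate with $\varphi\ge\varphi_*$, and $\Phi_0\ge\varphi$ on $O$. With probability at least $c$, for as long as (6) holds,
$$\|p_t-u\|_B\le C,\qquad \|p_t-o\|_B\ge c\quad(o\in O).$$

### 4.5. Few Interior Arms Are Ever Tried

Call a round before $\tau$ a *release* if an arm with $|g_i|\le1-\delta$ is pulled in it for the first time.

**Lemma 4.6.** For $\delta<\varphi_*$, the expected number of releases is at most $(\log T/\delta)^C$, whatever the value of $k$.

The stage lemmas assume that rivals stay nearly still, which they need not do. The proof of Lemma 4.6 charges each disturbance to an arm that reached the same stage earlier or has progressed further.

## 5. Generalizations

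Suppose now that $p_i$ maximizes $\ell_i$ over $\mathbb R^d$. With pilot observations, this is ordinary least squares. Many arms still give sublinear regret for every context process.

**Theorem 5.1.** Let $\theta_i$ have a density in $[1/\kappa,\kappa]$ on $K$, and let $g_i\sim N(\theta_i,I)$. Let the contexts be any functions of the history with $|x_t|\le1$. Then unconstrained Greedy satisfies
$$\mathrm{BR}_{T,k}\le C\Big(T\,\frac{\log\log k}{\sqrt{\log k}}+\sqrt{kT}\log T\Big).$$

The proof is in Appendix D.

## 6. Conclusion

A large number of arms gives greedy contextual algorithms enough exploration for sublinear regret, with no help from the contexts. For least squares over the ball, the regret per round decays polynomially. We leave open the best exponent, whether diversity improves it, and whether the unconstrained estimator also has a polynomial rate. Our proofs use Gaussian noise and bounded contexts, and extending them to other models is a further question.

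## Appendix A. Proofs of §3

### A.1. Proof of Proposition 3.1

Let $x_t=u$ and $\eta=k^{-2/(d+1)}/4$. A cap of depth $h\le1$ has probability of order $h^{(d+1)/2}$, and at most $\frac12$. So with probability at least $c$, every arm has $u^\top g_j\le1-4\eta$.

Let $i$ be the first arm pulled. With conditional probability at least $c/k$, we have $u^\top\theta_i\in[1-3\eta,1-2\eta]$ and some other arm has mean at least $1-\eta$.

Given this, arm $i$'s sample mean stays above $1-4\eta$ with probability at least $c(1-e^{-2\eta})\ge c\eta$. To see this, require the first noise term to exceed $1$ and apply the maximal inequality to the martingale $\exp(-2\eta\sum_{s\ge2}(\varepsilon_s+\eta))$.

On these events $u^\top p_i\ge u^\top g_i$ always, since otherwise $\ell_i(g_i)>\ell_i(p_i)$. Hence arm $i$ is pulled forever. The regret is at least $cT\eta^2/k\ge cTk^{-3}$. ∎

### A.2. Proof of Theorem 3.2

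By monotonicity we may assume $\delta<\varphi_*$. Partition space into cubes of diameter $\delta$. By Chebyshev's inequality, outside an event of probability $C\delta^{-2d}/k$, every cube inside $K$ contains at least $ck\delta^d$ initial guesses.

Suppose $\tau\le T$, and take the cube containing $(1-2\delta)\bar x_\tau$. Every guess $g$ in it satisfies $|g|\le1-\delta$ and $\bar x_\tau^\top g\ge1-3\delta$. By the definition of $\tau$, all the corresponding arms have already been pulled. So at least $ck\delta^d$ releases have occurred. Lemma 4.6 and Markov's inequality finish the proof. ∎

### A.3. Proof of Theorem 3.3

Let $e_t=x_t^\top(p_{I_t}-\theta_{I_t})$ be the prediction error in round $t$. For any arm, optimality of $p$ gives
$$\|p-\theta\|_V\le\|\nabla\ell(\theta)\|_{V^{-1}}\le|g-\theta|+\Big\|\sum x_s\varepsilon_s\Big\|_{V^{-1}}.$$
Apply both parts of Lemma C.1, noting that $V_s\preceq2V_{s-1}$. This gives
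$$\mathbb E\Big[\sum_{t:\,I_t=i}e_t^2\ \Big|\ \theta_i\Big]\le C\log^2T.\tag{7}$$

The regret in round $t$ is at most $\Delta_t=|x_t|-x_t^\top\theta_{I_t}$, and $\Delta_t\ge\nu(1-|\theta_{I_t}|)$. For $t<\tau$ we also have $\Delta_t\le3\delta+e_t$. If moreover $\Delta_t>6\delta$, then $e_t\ge\Delta_t/2$, so
$$\Delta_t\le\frac{4e_t^2}{\max\{6\delta,\ \nu(1-|\theta_{I_t}|)\}}.$$
Since $\theta_i$ has bounded density, (7) yields
$$\mathbb E\sum_t\Delta_t\le6\delta T+2T\,\mathbb P(\tau\le T)+Ck\log^2T\,\log(2/\delta).$$

Take $\alpha=1/(C+1)$, with $C$ from Theorem 3.2, and $\delta=k^{-\alpha}\log T$. This proves the bound when $\delta<1$ and $k\le T$. Otherwise the bound is trivial. The benchmark $|x_t|$ does not depend on the set of arms, so the same bound holds for SS-Greedy with $k'$ in place of $k$. ∎

## Appendix B. Proofs of §4

### B.1. Proof of Lemma 4.1

Let $\mathcal C$ be the cone of nonnegative functions in $\mathcal E$, and put $F(y)=\operatorname{vol}(\mathcal C\cap(y-\mathcal C))$. This function is finite, continuous, increasing in $y$, and homogeneous of degree $n$. It vanishes outside $\mathcal C$, and $F(e)>0$.

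For $f\in\mathcal C$, let $S=(f-\mathcal C)\setminus(-\mathcal C)$. Then
$$F(y+f)-F(y)=\operatorname{vol}\big((\mathcal C-y)\cap S\big).$$
The right side does not decrease when $y$ is replaced by $y+f$. Thus $F$ is convex along every line whose direction lies in $\mathcal C$.

Let $Y$ be the terminal value of $e+\sum f_s\xi_s$, stopped on leaving $\mathcal C$. Jensen's inequality, applied at each step, gives $F(e)\le\mathbb E[F(Y)\mathbf 1_{Y\in\mathcal C}]$.

Put $\|h\|=\max|h|/e$. Then $F(Y)\le\|Y\|^nF(e)$. By John's theorem this norm is within a factor $\sqrt n$ of a Euclidean norm, so Burkholder's inequality gives $\mathbb E\|Y\|^{2n}\le C_n(1+W)^n$. The claim follows by Cauchy–Schwarz. ∎

### B.2. Proof of Lemma 4.2

**The event.** The clock is at most $\Lambda+\Gamma^2\le2\Lambda$. Put $W_t=I+\sum a_sa_s^\top$ and $v_t=20\|a_t\|_{W_t^{-1}}$. Lemma C.1 gives $\sum v_s^2\le C\log\Lambda$. For any $w\ne0$ we have $v_s\ge20|a_s^\top w|/\|w\|_{W_s}$, and therefore
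$$\sum|a_s^\top w|\,v_s\ge20\big(\|w\|_{W_t}-|w|\big).\tag{8}$$

Apply Lemma 4.1 on $O\cup\{*\}$ with
$$f_t(o)=a_t^\top\hat o+\Lambda^{-3}|a_t|,\quad f_t(*)=b_t,\qquad e(o)=\frac{1+D(o)}\Lambda,\quad e(*)=\frac1\Lambda.$$
These functions are affine on $O$, so they lie in a space of dimension at most $d+2$. Also $0\le f_t\le2\Lambda|a_t|e$. Thus $e+\sum f_s\xi_s$ stays nonnegative with probability at least $\Lambda^{-C_0}$, where $C_0=4(d+2)$.

Let $L=C_1\sqrt{\log\Lambda}$, with $C_1$ large and depending only on $d$. Outside an event of probability $\Lambda^{-C_0}/2$, the following also hold for all $t$ and $w$:
$$\Big\|\sum a_sz_s\Big\|_{W_t^{-1}}\le L,\qquad \sum|a_s|\xi_s\le\Lambda,\qquad \sum v_s\xi_s\le\Lambda/2,\tag{9}$$
$$\sum(a_s^\top w)^2\le8\sum\chi_s(a_s^\top w)^2+\Gamma^2L^2|w|^2,\qquad\text{where }\chi_s=\mathbf 1\{|z_s|\ge1\}.\tag{10}$$

The first bound in (9) follows from Lemma C.1 and $\|\sum a_sv_s\|^2_{W_t^{-1}}\le\sum v_s^2$. The other two are Gaussian maximal inequalities. For (10), fix a unit vector $w$. Each $\chi_s$ has conditional mean at least $\frac14$, so $\exp\big(\sum(\frac18-\chi_s)(a_s^\top w)^2/\Gamma^2\big)$ is a supermartingale. Take a union bound over a $1/\Lambda$-net of the sphere. Passing to a nearest net point changes each sum by at most $4$.

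We work on the intersection of these events.

**Parts (a)–(c).** The first two claims of (a) follow from (9). Smoothness follows from $\sum x_sx_s^\top\preceq2\Lambda\varphi^2B$ and
$$\nabla\ell_t(u)=\nabla\ell_0(u)+\sum x_sz_s+\sum x_sx_s^\top(p_{s-1}-u).\tag{11}$$
The three terms have $B^{-1}$-norms at most $H\varphi$, $\Lambda\varphi$ and $2\Lambda\varphi^2$.

Part (c) follows from nonnegativity at $*$ and from (8) with $w$ the last basis vector.

For $o\in O$, write $\bar q_s=q_s(o)/\varphi$ and $\bar G_s=G_s/\varphi$. Nonnegativity at $o$ and (9) give $\sum\bar q_s\xi_s\ge-(1+D(o))/\Lambda-\Lambda^{-2}$. Also $\bar q_s\ge|\bar q_s|-2\Lambda^{-3}|a_s|$ and $\sum|a_s|v_s\le\Lambda$. Hence (2) and (8) give
$$\frac{\Phi_t(o)-\Phi_0(o)}\varphi\ge20\Big(\sqrt{|\hat o|^2+\textstyle\sum\bar q_s^2}-|\hat o|\Big)+\sum\bar G_s-\frac{2(1+D(o))}\Lambda.\tag{12}$$
This proves (b).

**Part (d).** Fix $o$ and $t$ as in (d). Constants may now depend on $\Gamma$, but not on $H$ or $\Lambda$. By (12), it suffices to show that
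$$E:=\sum_{s\le t}(\bar q_s^2+\bar G_s)\ge c.$$
We may assume $E\le\frac1{10}$. By (b), (2) and (9), the numbers $F_s=\Phi_s(o)/\varphi$ then lie in $[\frac14,CL]$ for $s\le t$.

*Step 1: the evidence is nearly constant on a box around $o$.* Put
$$[h]_s^2=\|h\|_B^2+\varphi^{-2}\sum_{j\le s}(x_j^\top h)^2.$$
This is the squared $W_s$-norm of $(0,B^{1/2}h,0)$. We have $\nabla\ell_s(o)=\nabla\ell_0(o)+\sum_{j\le s}x_j(z_j+q_j(o))$. Using (4), (9) and $E\le1$, we obtain for large $L$
$$|\Phi_s(o+h)/\varphi-F_s|\le2L[h]_s+\tfrac12H[h]_s^2.\tag{13}$$

Let $\bar o$ be the direction of $o$, or $u$ if $o=0$. Since $|\bar o-u|\le2|o-u|\le Cr$, the frames centered at $\bar o$ and at $u$ are equivalent. Define
$$\alpha_s=\frac{r^2|\bar o^\top x_s|}\varphi,\qquad \beta_s=\frac{r\,|x_s-(\bar o^\top x_s)\bar o|}\varphi,\qquad Y_s^2=L^6+\sum_{j\le s}\chi_j\alpha_j^2+L^2\Big(\sum_{j\le s}\chi_j\beta_j^2\Big)^2.$$
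Then $\alpha_s^2+\beta_s^2$ is comparable to $\|x_s\|_{B^{-1}}^2/\varphi^2$. Each of $\alpha_s^2,\beta_s^2$ is a sum of at most $d$ terms $(a_s^\top w)^2$, with fixed vectors $|w|\le C$. So (10) gives
$$\sum_{j\le s}\alpha_j^2\le CY_s^2,\qquad 1+\sum_{j\le s}\beta_j^2\le CY_s/L.\tag{14}$$

Let $N(\eta)=\{h:|\bar o^\top h|\le\eta,\ |h|^2\le\eta\}$ and $\zeta=c_1F_s/(LY_s)\le1$. If $c_1$ is small, (14) shows that for $h\in N(\zeta r^2)$,
$$[h]_s^2\le C(\zeta^2Y_s^2+\zeta Y_s/L)\le\big(F_s/(8L)\big)^2.$$
By (13) and $F_s\le CL$, the function $\Phi_s/\varphi$ lies in $[F_s/2,3F_s/2]$ on $o+N(\zeta r^2)$.

*Step 2: each pull with $\chi_s=1$ contributes to $E$.* At both $p_{s-1}$ and $p_s$ we have $\Phi_s/\varphi\le\bar G_s\le\frac1{10}<F_s/2$. So neither point is in the box.

Let $n$ be the one supplied by Lemma C.3. Lemma C.4 gives a point $w$ of the segment $[o,n]$ such that $w+N(\zeta r^2/36)$ lies in both $K$ and the box. Apply Lemma C.3 and maximize over $h\in N(\zeta r^2/36)$. When $\chi_s=1$, this gives $\zeta^2\alpha_s^2+\zeta\beta_s^2\le C(\bar q_s^2+\bar G_sF_s)$. Dividing by $F_s\ge\frac14$,
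$$\chi_s\Big(\frac{\alpha_s^2}{L^2Y_s^2}+\frac{\beta_s^2}{LY_s}\Big)\le C(\bar q_s^2+\bar G_s).$$

*Step 3: summation.* The definition of $Y_s$ now gives
$$\frac{Y_s^2-Y_{s-1}^2}{Y_s^2}\le\chi_s\Big(\frac{\alpha_s^2}{Y_s^2}+\frac{2L\beta_s^2}{Y_s}\Big)\le CL^2(\bar q_s^2+\bar G_s).$$
The middle expression is at most $\frac12$, because $\alpha_s,\beta_s\le C$ and $Y_s\ge L^3$. Therefore $\log(Y_t^2/L^6)\le CL^2E$.

The first coordinate of $a_s$ equals $\bar q_s+x_s^\top(o-u)/\varphi$. So the main clock is at most $C\sum(\bar q_s^2+\alpha_s^2+\beta_s^2)\le CY_t^2$. It is at least $\sqrt\Lambda$, and hence
$$\tfrac14\log\Lambda\le CL^2E=CC_1^2E\log\Lambda.$$
Thus $E\ge c$. ∎

### B.3. Proof of Lemma 4.4

Take $\Gamma=2$, $H=4$, the corresponding $\gamma$, and a sufficiently large $\Lambda$. Let $\epsilon_0\le\Lambda^{-3}$. Constants in this proof may depend on $\Lambda$. They do not depend on $\varphi_*$ or $m_0$, which we then choose small and large respectively.

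Stop also before any pull with $|a_t|>2$ or $u^\top x_t<|x_t|/2$. This defines a block. By Lemma C.5, the event of Lemma 4.2 has true probability at least $c$. We work on this event.

**The multiplier and the estimate.** Let $n=\sum|x_s|^2$ and $\Delta=\sqrt{X^2+n}-X$. By (3), the main clock is at least $n/(2m^2)$. So $n\le Cm^2$ and $\operatorname{tr}V_t\le Cm^2$. Since $\sum b_s^2\ge n/(4X^2)$, part (c) and concavity give
$$\sum(u^\top x_s)z_s\ge5\Delta-X/\Lambda.$$
Put $S=\nabla\ell_t(u)$. By (11) and (3),
$$u^\top S\ge\mu_0+5\Delta-X/\Lambda-C\varphi m\ge m,\qquad |PS|\le Cmr,\qquad |S|\le Cm.$$
Concavity of $\ell_t$ gives $S^\top(p_t-u)\ge0$. Therefore
$$m(1-u^\top p_t)\le Cmr\sqrt{2(1-u^\top p_t)},$$
so $D(p_t)\le C$ and $\|p_t-u\|_B\le C$.

Next, $\mu_tp_t=S-V_t(p_t-u)$. Smoothness gives
$$|V_t(p_t-u)|\le\sqrt{\operatorname{tr}V_t}\,\|p_t-u\|_{V_t}\le Cm\sqrt\varphi\le C\varphi^{1/4}X.$$
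For small $\varphi_*$ we conclude that
$$m\le\mu_0+5\Delta-2X/\Lambda\le\mu_t\le Cm.\tag{15}$$
By (b) and (5), $\Phi_t(o)\ge(1-4/\Lambda)\Phi_0(o)\ge\varphi/2$. Since $\Phi_t(p_t)=0$, (4) gives $\|p_t-o\|_B\ge c$.

**The extra stop does not occur.** Let $x$ be the next context, and suppose it satisfies (6). Then $|\bar x-u|\le\sqrt{6\delta}+Cr\le1$, so $u^\top x\ge|x|/2$. Since $\varphi\ge\Psi\ge\delta$,
$$\|x\|_{B^{-1}}/\varphi\le(r^2+r|\bar x-u|)/\varphi\le C/\sqrt m.$$
Hence $|a_{t+1}|\le1+C/\sqrt{m_0}\le2$. This proves (i).

**The new certificate.** Suppose the clock reaches $\Lambda$ at time $t$. If $\mu_t>4(m+\Delta)$, set $m'=X''=\mu_t/4$. Otherwise set
$$m'=m+\Delta,\qquad X''=\min\{m',\ (1-2/\Lambda)X+3\Delta\}.$$
In both cases, (15) gives $m'\le Cm$ and $(2-\rho)m'+X''\le\mu_t\le4m'$. Also $X''/m'\ge(1-2/\Lambda)X/m$. We have $X''\ge1$: this is clear if $X\ge2$, and otherwise $n\ge\nu^2$ gives $3\Delta\ge3\nu^2/5\ge4/\Lambda$.

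There are two cases for the level.

- *The main clock is at least $\sqrt\Lambda$.* Set $\varphi'=(1+\gamma/2)\varphi$. If $\Phi_0(o)\le2\varphi$, then (5) and (d) give $\Phi_t(o)\ge(1+\gamma)\varphi$. For the other points of $O$, use $\Phi_t(o)\ge(1-4/\Lambda)\Phi_0(o)$.
- *The main clock is below $\sqrt\Lambda$.* Set $\varphi'=3\varphi/4$. Now $\Lambda X^2/2\le n\le2\sqrt\Lambda\,m^2$. So $X\le m/2$ and $\Delta\ge X$, which gives $X''/m'\ge2X/m$.

In both cases $\varphi'X''/m'\ge(1+\gamma/4)\Psi$. By convexity, (4) and (5), moving $o$ by $\epsilon_0$ in the $B$-norm lowers $\Phi_t$ by at most $12\Lambda\epsilon_0\Phi_0(o)$. The evidence therefore remains at least $\varphi'$.

Put $X'=\max\{X'',m'\varphi'^{1/4}\}$. The increase from $X''$ to $X'$ is at most $2\varphi^{1/4}m'$, which the change in $\rho$ absorbs.

It remains to check the traces. First, $\operatorname{tr}V_t\le m^2+n\le(m+\Delta)^2$. Second, the square root of $\operatorname{tr}V_t-p_t^\top V_tp_t$ is the Frobenius norm of $V_t^{1/2}(I-p_tp_t^\top)$. It is at most
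$$\rho\sqrt m+\Big(\sum|Px_s|^2\Big)^{1/2}+2\sqrt{\operatorname{tr}V_t}\,|p_t-u|\le\rho\sqrt m+C\sqrt{\varphi m}\le\rho'\sqrt{m'}.$$
This proves (ii). ∎

### B.4. Proof of Lemma 4.5

Choose $R\ge1$ so that the probability in Lemma C.2 is at most $\frac12$. Put $\Gamma=2(R+1)/\varphi_*$, take $\gamma=\gamma(d,\Gamma)$, and let $J=\lceil\Gamma/\gamma\rceil$.

Run $J$ consecutive blocks in the same frame, with $b_t=0$. Block $j$ has parameters $(\Gamma,H_j,\Lambda_j)$ and ends when its clock reaches $\Lambda_j$. Here $H_1=4$, $H_{j+1}=4\Lambda_j$, each $\Lambda_j$ is large enough for Lemma 4.2, and $\sum_j1/\Lambda_j\le\frac1{16}$. Take $\epsilon_0\le\min_j\Lambda_j^{-3}$, and stop everything if (6) fails. The condition $|a_t|\le3/\varphi_*\le\Gamma$ holds automatically.

By Lemma C.5, all the block events hold with probability at least some $c_2>0$. On that event, (b) and (5) show that the loss of evidence against $o$, from the start of any block onward through the blocks, is at most $\Phi_0(o)/4$. In particular, $\Phi_t(o)\ge3\varphi/4$ during the blocks.

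Suppose all blocks are completed, at time $\sigma$. We claim that
$$\Phi_\sigma(o)\ge\tfrac34\Gamma\varphi\ge R+1.$$
The loss bound proves this if $\Phi_0(o)>\Gamma\varphi$. Otherwise $D(o)\le\Gamma$. If the evidence exceeds $\Gamma\varphi$ at the start of some block, the loss bound again applies. If it never does, part (d) adds $\gamma\varphi$ in each of the $J$ blocks. This proves the claim.

By Lemma C.2, with conditional probability at least $\frac12$ we have $\Phi_\sigma(p_t)\le R$ for all $t\ge\sigma$. By the same lemma at time $0$, and by (5), we have $\sup_t\|p_t-u\|_B\le C$ outside an event of probability $c_2/4$.

All these events hold together with probability at least $c_2/4$. Set $\sigma=\infty$ if the blocks are not completed. Then $\Phi_{t\wedge\sigma}(o)-\Phi_{t\wedge\sigma}(p_t)\ge3\varphi/4$ at all times considered. Inequality (4) with $H=H_{J+1}$ gives $\|p_t-o\|_B\ge c$. ∎

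### B.5. Proof of Lemma 4.6

**A release produces a certificate with probability at least $c$.** Consider a release with guess $g$ and context $x$. We have $\bar x^\top g\ge1-3\delta$. By the greedy rule, every other estimate $o$ satisfies $\bar x^\top o\le1-\delta$.

With conditional probability at least $c$, the reward satisfies $y|x|\in[3m_0+3,4m_0-1]$. The new estimate solves $(I+xx^\top+\mu I)p=g+xy$, so $\mu\in[3m_0,4m_0]$. For large $m_0$, the tuple $(m_0,\delta,m_0,\frac12)$ is then a certificate.

The component of $g$ orthogonal to $x$ has length at most $\sqrt{6\delta}$, and it is divided by $1+\mu$ in $p$. Hence $|p-\bar x|\le\sqrt{\delta/2}$. For $o\in K$,
$$1-\bar x^\top o=(1-p^\top o)+(p-\bar x)^\top(o-p)+\tfrac12|p-\bar x|^2\le\Big(\sqrt{1-p^\top o}+\tfrac1{\sqrt2}|p-\bar x|\Big)^2.$$
Thus $\Phi(o)\ge\mu\delta/4\ge\delta$ at every other estimate. Call such a release *successful*. It suffices to bound the expected number of successful releases.

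**Episodes and addresses.** An *episode* is one arm's attempt at one stage. Its type is growth if $\varphi<\varphi_*$, and final otherwise. A successful release starts an episode. A completed growth episode is *promoted*: it ends, and a new episode starts with the new certificate. All episodes end at the horizon or just before round $\tau$.

Along one arm, $\Psi$ grows geometrically from $\delta$. So the arm has at most $S=C\log(1/\delta)$ episodes. In growth episodes $\varphi^{1/4}\le\Psi^{1/5}\le\varphi_*^{1/5}$. The total increase in $\rho$ is therefore at most $C\varphi_*^{1/5}$. We fix $\varphi_*$ so that this is at most $\frac14$, which keeps $\rho\le\frac34$.

The *cell* of an episode records three things: its type, the integer $j$ with $2^{-j-1}<r\le2^{-j}$, and the point nearest to $u$ in a fixed maximal $2^{-j}$-separated subset of the sphere. Its *address* is the list of the cells of its arm's episodes so far, including its own. Lemma 4.4 and volume comparison give the following facts.

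- There are at most $\delta^{-C}$ possible addresses of length one.
- Each address has at most $C$ possible extensions by one cell. Final addresses have none.
- If one address extends another by $j\ge0$ cells, the norms of the corresponding episodes agree within a factor $C^{j+1}$.
- Every episode has $r\ge\delta^C$.

**Rivals and interruptions.** The *rivals* of an episode with address $\omega$ are the other episodes running at its start whose addresses equal or extend $\omega$. Let $O$ record their estimates at that moment. Fix a constant $\epsilon\le\epsilon_0$ that is less than half the separation constants in Lemmas 4.4 and 4.5. After each round, the episode is *interrupted* if any of the following has happened:

1. A rival has ended.
2. A rival is more than $\epsilon$ from its recorded position, in this episode's norm.
3. A new episode has started at a strict extension of $\omega$.

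An episode *fails*, and ends, as soon as a conclusion of its stage lemma is violated. An arm whose episode fails or is interrupted has no further episodes. These rules are bookkeeping and do not affect the algorithm.

Every episode starts with $\Phi_0\ge\varphi$ on $O$. We have shown this for releases. At a promotion, rule 3 ensures that each new rival was a rival of the old episode, so rule 2 and Lemma 4.4(ii) apply. While an episode runs, the greedy rule, rule 2 and the definition of $\tau$ imply (6). Hence each episode avoids failure with conditional probability at least $c$.

Define the *rank* of an episode as one plus the number of its rivals at its own address. By rule 1, episodes running at the same address have distinct ranks. In the norm of any one of them, their estimates lie in a ball of radius $C$ and are $c$-separated. So all ranks are bounded by a constant $N_0$.

**Counting.** Let $R(\omega,j)$ be the expected number of episodes with address $\omega$ and rank $j$. Put $R(\omega)=\sum_jR(\omega,j)$. Those that do not fail are promoted or interrupted, apart from at most one that runs to the end.

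Charge each interruption to an episode that caused it. That episode either has address $\omega$ and lower rank, or has an address $\omega'$ strictly extending $\omega$. For fixed $(\omega,j)$, it is charged at most once for starting and once for ending.

Its charges under rule 2 correspond to disjoint intervals of its pulls. Over each, its estimate moves by more than $\epsilon C^{-h-1}$ in its own norm, where $h$ is the difference in address lengths. By Lemma C.6, a growth episode therefore receives at most $C^{h+1}$ charges in expectation. A final episode receives at most $C^{h+1}W$, where $W=\delta^{-C}\log T$.

Put $w(\omega)=1$ for growth addresses and $w(\omega)=W$ for final ones. Promotions are counted by the episodes they start. We obtain
$$cR(\omega,j)\le1+Cw(\omega)\sum_{j'<j}R(\omega,j')+\sum_{\omega'\succ\omega}C^{|\omega'|-|\omega|}\,w(\omega')R(\omega'),$$
where $\omega'\succ\omega$ ranges over strict extensions.

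Iterate this over the $N_0$ ranks. For a final address the last sum is empty, so $w(\omega)R(\omega)\le W':=(CW)^{N_0+1}$. For a growth address the iteration costs only a constant factor. Hence $M_s=\max_{|\omega|=s}w(\omega)R(\omega)$ satisfies
$$M_s\le W'+\sum_{h=1}^{S-s}C^hM_{s+h}.$$
Downward induction gives $M_s\le2W'(3C)^{S-s}\le(\log T/\delta)^{C'}$. Summing $R(\omega)$ over the addresses of length one bounds the expected number of successful releases. ∎

## Appendix C. Useful Lemmas

**Lemma C.1.** Let $a_t$ be predictable vectors, let $\xi_t$ be conditionally $N(0,1)$, and put $W_t=I+\sum a_sa_s^\top$. Then $\sum\|a_s\|^2_{W_s^{-1}}\le\log\det W_t$. With probability at least $1-\eta$, for all $t$,
$$\Big\|\sum a_s\xi_s\Big\|^2_{W_t^{-1}}\le\log\det W_t+2\log(1/\eta).$$

The first claim follows from $\|a_s\|^2_{W_s^{-1}}=1-\det W_{s-1}/\det W_s$. The second is Theorem 1 of Abbasi-Yadkori et al. (2011).

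**Lemma C.2.** Consider an arm with $|g|\le1$ and parameter $\theta$. Let $\mathbb E_\sigma$ and $\mathbb P_\sigma$ denote conditioning on the history at a stopping time $\sigma$. Then $\mathbb E_\sigma\Phi_\sigma(\theta)\le C$, and
$$\mathbb P_\sigma\Big(\sup_{t\ge\sigma}\Phi_\sigma(p_t)>R\Big)\le C/R.$$

*Proof.* Contexts and actions are functions of the history. By Bayes' rule and Assumption 2.1, the posterior density of $\theta$ is therefore within constant factors of the density $\bar\pi_t\propto e^{-\Phi_t}$ on $K$.

Convexity gives $\Phi_t((p_t+\theta)/2)\le\Phi_t(\theta)/2$. Changing variables, $\int_Ke^{-\Phi_t/2}\le2^d\int_Ke^{-\Phi_t}$. This bounds the mean of $e^{\Phi_t/2}$ under $\bar\pi_t$ and proves the first claim.

The same inequality shows that, under $\bar\pi_t$, the midpoint $(p_t+\theta)/2$ has density at most $2^d\bar\pi_t$. If $f$ is affine and nonnegative on $K$, then $f(p_t)\le2f((p_t+\theta)/2)$. So $f(p_t)\le C\,\mathbb E_tf(\theta)$. Apply this to the affine term of $\Phi_\sigma$ in (1). For the quadratic term, use $\|p_t-p_\sigma\|^2_{V_\sigma}\le4\Phi_\sigma(\theta)+4\Phi_t(\theta)$. Together these give
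$$\Phi_\sigma(p_t)\le C\big(1+\mathbb E_t\Phi_\sigma(\theta)\big).$$
The right side is a nonnegative martingale, and the maximal inequality finishes the proof. ∎

**Lemma C.3.** Suppose $|z_t|\ge1$. There is $n\in\{p_{t-1},p_t\}$ with the following property. Let $o\in K$, $w\in[o,n]$ and $w\pm h\in K$. If $G_t$, $\Phi_t(o)$ and $\Phi_t(w\pm h)$ are all at most $M$, then
$$|x_t^\top h|\le|q_t(o)|+9\sqrt{G_tM}.$$

*Proof.* Let $A=V_t+\min(\mu_{t-1},\mu_t)I$ and $\lambda=\mu_t-\mu_{t-1}$. Take $n=p_t$ if $\lambda>0$, and $n=p_{t-1}$ otherwise. Subtracting the two optimality conditions gives
$$x_tz_t=A(p_t-p_{t-1})+\lambda n,\tag{16}$$
where $|n|=1$ unless $\lambda=0$. By (1), $\|\theta-p_t\|_A^2\le2\Phi_t(\theta)$ on $K$. Hence $\|p_t-p_{t-1}\|_A^2\le2G_t$ and $\|h\|_A^2\le2M$.

We have $|z_tx_t^\top(n-p_{t-1})|\le3G_t$. This is trivial if $n=p_{t-1}$. Otherwise it follows from (16), because $0\le\lambda(1-p_t^\top p_{t-1})\le G_t$. Pairing (16) with $n-o$ now gives
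$$|\lambda|(1-n^\top o)\le|z_tq_t(o)|+7\sqrt{G_tM}.$$
Since $w\pm h\in K$, we have $|n^\top h|\le1-n^\top w\le1-n^\top o$ whenever $\lambda\ne0$. Pair (16) with $h$ and divide by $|z_t|$. ∎

**Lemma C.4.** Let $o=|o|\bar o\in K$ with $|\bar o|=1$, and let $N(\eta)=\{h:|\bar o^\top h|\le\eta,\ |h|^2\le\eta\}$ with $0<\eta\le1$. If $n\in K$ lies outside $o+N(\eta)$, then some $w\in[o,n]$ satisfies
$$w+N(\eta/36)\subset K\cap(o+N(\eta)).$$

*Proof.* Let $o+h$ be the point where the segment leaves the box, and put $w=o+h/2$. Write $A=1-|o|^2$ and $A'=1-|o+h|^2$. Then
$$Z:=1-|w|^2=\tfrac12(A+A')+\tfrac14|h|^2,\qquad 2o^\top h=A-A'-|h|^2.$$
If $|h|^2=\eta$, then $Z\ge\eta/4$. If $|\bar o^\top h|=\eta$, then $\eta\le|o^\top h|+1-|o|\le4Z$. So $Z\ge\eta/4$ in both cases.

For $h'\in N(\eta/36)$, we have $|w+h'|^2-|w|^2=2o^\top h'+h^\top h'+|h'|^2\le\eta/4$. Also $h/2+h'\in N(\eta)$. ∎

**Lemma C.5.** Start from a certificate and run consecutive blocks in its frame, with parameters $\Lambda_1,\dots,\Lambda_J$ as in Lemma 4.2. Under the true law, all the block events hold with probability at least $c(d,\kappa,\Lambda_1,\dots,\Lambda_J)>0$.

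*Proof.* Stop as soon as a block conclusion is violated. Let $\mathbb Q$ alter only this arm's rewards during the blocks. By successive conditioning, the event has $\mathbb Q$-probability at least $\prod_j\Lambda_j^{-C}$. With $\pi_0$ the starting posterior, the likelihood ratio of the stopped history is
$$\frac{d\mathbb P}{d\mathbb Q}=e^{-\sum(v_s\xi_s+v_s^2/2)}\int e^{-\sum(q_s(\theta)z_s+q_s(\theta)^2/2)}\,\pi_0(d\theta).$$
By (5), $\varphi|\hat\theta|\le1+\Phi_0(\theta)$. By Lemma C.2, this is at most $C$ on a set of $\pi_0$-measure at least $\frac12$. Since $q_s(\theta)=\varphi\,a_s^\top\hat\theta$, part (a) and the clock bounds give $d\mathbb P/d\mathbb Q\ge\frac12\exp(-C\sum_j\Lambda_j)$ on the event. ∎

**Lemma C.6.** For an episode and $\eta\in(0,1]$, let $J(\eta)$ be the largest number of disjoint intervals of its pulls over each of which the estimate moves by more than $\eta$ in the $B$-norm. Conditionally on the history at the start of the episode,
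$$\mathbb EJ(\eta)\le C\eta^{-2}\ \text{ (growth type)},\qquad \mathbb EJ(\eta)\le Cr^{-4}\eta^{-2}\log T\ \text{ (final type)}.$$

*Proof.* Let the episode be running at time $s$, and let $t>s$. Put $h=p_t-p_s$ and $U=\sum_{s<j\le t}x_j(y_j-x_j^\top p_s)$. From $\ell_t(p_t)\ge\ell_t(p_s)$ we get $\Phi_s(p_t)\le h^\top U$.

For the final type, put $M=V_s$ and $\|h\|=|h|$. For the growth type, put $M=\varphi^2B$ and $\|h\|=\|h\|_B$. In the latter case $\mu_s\ge m$, and the frame centered at $p_s$ is equivalent to the episode's frame. So (1) and (3) give $\Phi_s(p_s+h')\ge c\varphi\min(\|h'\|,\|h'\|^2)$ whenever $p_s+h'\in K$. For both types, using Lemma C.2, we obtain
$$\min(1,\|h\|)\le C\|U\|_{M^{-1}},\qquad \mathbb E_s\|\theta-p_s\|_M\le C.$$

Cut the episode into epochs. An epoch starting at $s$ ends at the first pull for which $\|h\|>\eta/2$ or $\sum_{s<j\le t}\|x_j\|^2_{M^{-1}}>\lambda$, where $\lambda=c\eta^2$.

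Write $U=\sum x_j\varepsilon_j+\sum x_jx_j^\top(\theta-p_s)$. By Doob's inequality, the expected maximum of $\|U\|_{M^{-1}}$ before the second condition is met is at most $2\sqrt\lambda+C\lambda$. So, for small $c$, an epoch ends by the first condition alone with conditional probability at most $\frac12$.

At most $C/\lambda$ growth epochs end by the second condition, because the clock is bounded. At most $C\log T/\lambda$ final epochs do so, because each multiplies $\det V$ by at least $1+\lambda$. The expected total numbers of epochs therefore satisfy the same bounds, up to a constant.

Every interval with $\|h\|>\eta$ contains the end of an epoch. For the final type, convert to the $B$-norm using $\|h\|_B\le2|h|/r^2$. ∎

## Appendix D. Proof of Theorem 5.1

We may assume that $k$ is large. Put $L=\sqrt{(\log k)/2}$ and $\delta=2d(\log L)/L$.

Fix a unit vector $u$. Call an arm *lucky* if $|\theta-u|\le1/L$ and $|g-Lu|\le1$. This has probability at least $cL^{-d}e^{-(L+2)^2/2}\ge k^{-1/2}$. So a lucky arm exists except with probability $e^{-\sqrt k}$.

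Condition on the index of the first lucky arm, on all initial guesses, and on all other parameters. Put $w=g-Lu$. The conditional density of this arm's $\theta$ is at most $CL^d$, because $e^{-|g-\theta|^2/2}$ varies by a bounded factor on $\{|\theta-u|\le1/L\}$. Hence the conditional law of the process is at most $CL^d$ times the law $\mathbb Q$ obtained by drawing $\theta\sim N(w,I)$ while keeping $g$ fixed.

Under $\mathbb Q$, the posterior is $N(\tilde p_t,V_t^{-1})$, where $\tilde p_t=p_t-LV_t^{-1}u$. For a unit vector $e$, the sequence $e^\top\tilde p_t$, followed by $e^\top\theta$, is a martingale with conditionally Gaussian increments. Its predictable variances sum to one. Interpolating with Brownian bridges gives a standard Brownian motion $\beta$ on $[0,1]$ with
$$e^\top\tilde p_t=e^\top w+\beta\big(1-\|e\|^2_{V_t^{-1}}\big),\qquad e^\top\theta=e^\top w+\beta(1).$$

Taking $e$ to be each coordinate vector shows that $\sup_t|p_t|\le2L$, except with probability $Ce^{-cL^2}$. Taking $e=u$ and $s=\|u\|^2_{V_t^{-1}}$ gives
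$$u^\top(p_t-\theta)=Ls+\beta(1-s)-\beta(1).$$
As a function of $s$, the right side is a Brownian motion with drift $L$. It falls below $-\delta$ with probability at most $e^{-2L\delta}=L^{-4d}$.

Take a union bound over a $\delta/L$-net of the sphere, which has at most $CL^{2d}$ points. Outside an event of true probability $C/L$, every round satisfies $\max_ix_t^\top p_i\ge(1-4\delta)|x_t|$. The regret is therefore at most $C\delta T+\mathbb E\sum_t|e_t|$, with $e_t$ as in §A.3.

The proof of (7) applies unchanged to the unconstrained estimator. Cauchy–Schwarz then bounds the last term by $C\sqrt{kT}\log T$. ∎
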